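# Locally Private Testing of Label-Invariant Properties via Fingerprint Simulation

Claude

*Autonomous unpublished manuscript*

## Abstract

Many questions about a discrete distribution, such as whether it is uniform or how large its entropy is, do not depend on the names of its elements. We determine, up to logarithmic factors, the worst-case cost of answering such label-invariant questions about one distribution in the sequentially interactive local model of privacy.

For $\xi\le 1$, every $s$-sample algorithm for such a question can be turned into a two-round $\xi$-locally private protocol with $O(s^{9/4}/\xi^2)$ users, at an arbitrarily small constant loss in success probability. The transformation is black-box and takes polynomial time, and the number of users does not depend on the domain size. The exponent $9/4$ is optimal for sequentially interactive protocols, even for testing a property at constant distance.

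For one-round protocols, with promise problems allowed, the optimal exponent is $3$. For pan-private algorithms with constant $\xi$ we obtain exponent $4/3$, which matches a known lower bound.

## 1 Introduction

Distribution testers draw conclusions from very few samples, usually by examining rare repetitions in the data. When the samples belong to individuals, these repetitions are hard to use privately. Most private testers have therefore been designed one problem at a time.

Aliakbarpour, Diakonikolas, Kane, and Rubinfeld [6] sought a general method. They privatize the reduction of Diakonikolas and Kane [12], in which one batch of samples assigns weights to the domain and a second batch evaluates a weighted statistic. Their method applies to testers built from this reduction. It also needs a trusted curator, who averages the statistic over permutations of the raw data.

We ask what is possible when the tester is a black box and there is no curator:

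> If a question can be answered from $s$ samples, how many users are needed to answer it under local differential privacy?

For arbitrary questions the answer is exponential in $s$, as parity learning shows [17]. We consider label-invariant questions. These include uniformity testing, its tolerant version, and the estimation of entropy and support size. Here a polynomial bound is easy: hashing to $O(s^2)$ buckets and learning the hashed distribution to $\ell_1$-error $O(1/s)$ takes $O(s^6/\xi^2)$ users. Uniformity testing gives the lower bound $\Omega(s^2/\xi^2)$ [2, 8, 9]. We show that the correct exponent is $9/4$.

### 1.1 Our Contributions

The *fingerprint* of a sample records, for each $k\ge1$, how many elements appear exactly $k$ times. An *$(s,\eta)$-simulator* is a procedure that, given samples from any distribution $p$, outputs a fingerprint whose law is within total variation distance $\eta$ of the fingerprint of $s$ samples from $p$. Throughout, $0<\xi\le1$ and the domain is $[n]$.

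**Theorem 1.1.** *Fix $\eta>0$. For all $s$, $n$, and $\xi$, there are $(s,\eta)$-simulators of the following kinds:*

- *(a) a two-round $\xi$-locally private protocol with $O(s^{9/4}/\xi^2)$ users;*
- *(b) for each fixed $c'>0$, a one-round $\xi$-locally private protocol with $O(s^{3+c'}/\xi^2)$ users;*
- *(c) a $\xi$-pan-private algorithm with $O(s^{4/3}/\xi^{2/3}+s^{9/8}/\xi)$ samples.*

*The constants depend only on $\eta$ and $c'$. The protocols use public coins, and all three simulators take time $\mathrm{poly}(s,1/\xi,\log n)$. Every $s$-sample algorithm for a label-invariant task can thus be made private at these costs, using one call to it and losing at most $\eta$ in success probability.*

**Theorem 1.2.** *For every sufficiently large $s$ there are label-invariant tasks, solvable with probability $0.9$ from $s$ samples, that have the following costs at success probability $2/3$.*

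- *(a) A property testing task at constant distance requires $\Omega\big(s^{9/4}/(\xi^2\log^3 s)\big)$ users in every sequentially interactive $\xi$-locally private protocol.*
- *(b) A promise problem requires $\Omega\big(s^3/(\xi^2\log s)\big)$ users in every one-round $\xi$-locally private protocol.*

Thus a second round gives a polynomial saving, while further sequential rounds do not improve the worst-case exponent.

Theorem 1.1(c) is optimal up to a constant factor for $\xi\ge s^{-5/8}$ and $\eta\le 0.1$. Indeed, testing uniformity at a fixed small distance takes $O(\sqrt n)$ samples [19], and it takes $\Omega(n^{2/3}/\xi^{2/3})$ samples under pan-privacy [8].

The same methods show that, for each integer $k\ge3$, estimating the order-$k$ Rényi entropy to small constant error takes $\widetilde\Theta(n^{2-1/(k-1)}/\xi^2)$ users in the sequentially interactive model (Theorem 6.1).

Our transformation does not cover properties of several distributions, such as closeness, or properties of a product domain, such as independence. Our lower bounds do not cover protocols in which a user speaks repeatedly.

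### 1.2 Our Techniques

We keep the two batches of [6, 12], but use them to manufacture an input for the tester. Heavy elements are generated individually by thinning a Poisson process. Light elements cannot be identified. However, their contribution to the fingerprint is essentially determined by a constant number of power sums. The first batch supplies noisy weights for these sums, and the second batch evaluates them. The noise must be smaller than the natural fluctuation of the fingerprint. This is hardest to achieve for the third power sum, which gives the exponent $9/4$.

The lower bound compares two mixtures of distributions whose first two moments agree. We include a small Gaussian component in both. This component limits how much a protocol can learn along any one direction, however often it queries that direction. A martingale argument turns this limit into a bound for adaptive protocols.

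### 1.3 Related Work

With a curator, any tester can be privatized using $O(s/\xi)$ samples [7], and better bounds are known for specific problems [5, 6, 7]. In the local model, optimal identity and independence testers are known, as are interactive lower bounds for uniformity [1, 2, 8, 9]. General theorems about label-invariant properties are known for tolerant testing [11] and for private verification with a prover [13]. Ghazi et al. [16] release pan-private anonymized histograms with small $\ell_1$-error. That guarantee suffices for stable estimators, but not for an arbitrary tester.

We use several existing ideas. Simulating samples before running a centralized algorithm was proposed for communication constraints by Acharya, Canonne, and Tyagi [3], at a cost that grows with the domain. The separation into heavy and light elements, with a Poisson approximation for the light part, follows Valiant [21]. Our power sum estimator is an unbiased variant of the two-step estimator of Butucea and Issartel [10], who study absolute error. The rejection sampling in Lemma 5.2 comes from [17]. The chaining step in Lemma 5.3 is the Rademacher–Menshov argument, and the resulting inequality is related to the vector Carleson embedding theorem [18].

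## 2 Preliminaries

**Privacy.** Each user holds an independent sample from $p$. A *$\xi$-randomizer* is a channel $W$ with $W(E\mid x)\le e^\xi W(E\mid x')$ for all inputs $x,x'$ and events $E$. In a *sequentially interactive* protocol [14], each user sends one message through a $\xi$-randomizer chosen from the public coins and the earlier messages. In an *$r$-round* protocol the users form $r$ groups, and the choice may depend only on the coins and on messages of earlier groups.

A streaming algorithm is *$\xi$-pan-private* [8, 15] if, for each time $t$, its state at time $t$ together with its final output is $\xi$-differentially private under a change of one sample. Running times count arithmetic operations and draws from standard distributions at unit cost.

**Tasks.** A task specifies the correct answers for each $p$. It is *label-invariant* if permuting $[n]$ does not change them. Testing a property $\mathcal P$ at distance $\epsilon$ means distinguishing $p\in\mathcal P$ from $p$ at $\ell_1$-distance at least $\epsilon$ from $\mathcal P$.

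Given the fingerprint of $s$ samples from $p$, choose a uniformly random sequence in $[n]^s$ with that fingerprint. By symmetry in positions and labels, this sequence is distributed as $s$ samples from a uniformly random relabeling of $p$. Running the algorithm on it proves the last sentence of Theorem 1.1.

**Noisy sums.** We access the data through one procedure. Write $\lambda_i=s\,p(i)$, and let $\phi:[n]\to\mathbb R^d$ satisfy $\|\phi(i)\|_1\le1$ for all $i$. The procedure $\mathrm{Query}(\phi,m)$ takes $2m$ fresh samples and draws a public $K\sim\mathrm{Poi}(m)$. It sums $\phi$ over the first $\min(K,2m)$ samples, adds noise, and multiplies by $\beta:=s/m$. Below, a *noise vector* has independent Laplace coordinates of scale $2/\xi$.

- In the local model, each of the $2m$ users adds a noise vector to their contribution, which is zero for unused samples. Each message is $\xi$-private by the Laplace mechanism.
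- In the pan-private model, a counter is initialized with one noise vector and receives another when the batch ends. If the observed state is the running counter and already includes the changed sample, the first vector protects that sample. Otherwise the second vector does. All later computation is post-processing.

The scaled noise has variance $\sigma^2$ in each coordinate, where

$$\sigma^2=\frac{16s^2}{m\xi^2}\quad\text{(local)},\qquad \sigma^2=\frac{16s^2}{m^2\xi^2}\quad\text{(pan-private)}.\tag{1}$$

In both cases $\beta\le\sigma/4$.

We analyze the version that sums over all $K$ samples. It differs from the actual procedure with probability at most $e^{-m/3}$. Our simulators make $O(s)$ queries, each with $m\ge400\ln s$, so the total difference is $o(1)$. In this version the element counts are independent Poisson variables. A scalar query therefore has mean $\sum_i\lambda_i\phi(i)$ and variance $\beta\sum_i\lambda_i\phi(i)^2+\sigma^2$.

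A *histogram* is a query in which $\phi(i)$ is the $i$-th unit vector. Its coordinates $h_i$ are independent, with

$$\mathbf E[h_i]=\lambda_i,\qquad \mathbf{Var}[h_i]=\beta\lambda_i+\sigma^2,\qquad \mathbf E[h_i^2]\le2(\lambda_i^2+\sigma^2).\tag{2}$$

**Lemma 2.1.** *For every $\theta>0$, $\ \Pr\big[|h_i-\lambda_i|>\tfrac12\max(\lambda_i,\theta)\big]\le6e^{-\theta/(10\sigma)}$.*

The proof is in Section 7. A histogram of *resolution* $\theta\le s$ uses the smallest $m$ for which $\sigma\le\theta/(100\ln s)$. The probability in Lemma 2.1 is then at most $6s^{-10}$. Such a histogram takes $O\big((s\ln s/(\theta\xi))^2\big)$ users locally, and $O\big(s\ln s/(\theta\xi)\big)$ samples pan-privately.

We also use the following theorem, in the form applied in [21].

**Theorem 2.2** (Roos [20]). *Suppose independent items are placed in at most one of $R$ bins, with item $i$ entering bin $k$ with probability $\pi_{ik}$. Let $\mu_k=\sum_i\pi_{ik}$. The vector of bin counts is within total variation distance $8.8\sum_{k:\mu_k>0}\mu_k^{-1}\sum_i\pi_{ik}^2$ of a vector of independent $\mathrm{Poi}(\mu_k)$ variables.*

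## 3 Simulating the Fingerprint

This section reduces simulation to the estimation of a constant number of power sums. Fix $c\in(0,1/10]$, and put

$$\tau=s^{-c},\qquad R=\lceil2/c\rceil.$$

Constants may depend on $c$. All $o(1)$ terms are as $s\to\infty$, uniformly in $p$, $n$, and $\xi$.

We first make three simplifications.

1. We may assume that $s$ exceeds a constant depending on $\eta$ and $c$. Otherwise we simulate a larger sample and delete uniformly random items, which can be done from the fingerprint alone.
2. It suffices to simulate $\mathrm{Poi}(s)$ samples. Running that simulator with parameter $2s$ and deleting items until $s$ remain adds error $o(1)$.
3. We may assume $n\le2s^{2+c}$. Apply a public pairwise independent hash whose range has size between $s^{2+c}$ and $2s^{2+c}$. It changes the fingerprint of $\mathrm{Poi}(s)$ samples with probability at most $s^{-c}$.

Our target is therefore the fingerprint of independent counts $X_i\sim\mathrm{Poi}(\lambda_i)$.

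> **Algorithm 1** A private simulator for the fingerprint
>
> 1. Obtain a histogram $h$ of resolution $\tau$. Set $H=\{i:h_i>2\tau\}$ and $L=[n]\setminus H$.
> 2. For $j=1,\dots,25s$, obtain a histogram $h^{(j)}$ of resolution $\theta_j=j\tau/(100\ln s)$.
> 3. For each $i\in H$, draw $K_i\sim\mathrm{Poi}(3h_i)$. For each $j\le\min(K_i,25s)$, keep a copy of $i$ with probability $h_i^{(j)}/(3h_i)$, clipped to $[0,1]$. Let $C_i$ be the number of copies kept.
> 4. Using fresh samples, obtain estimates $\widehat M_k$ of $M_k:=\sum_{i\in L}\lambda_i^k$ for $k\le R$.
> 5. For $k\le R$, draw $G_k\sim\mathrm{Poi}(\widehat\mu_k)$, where $\widehat\mu_k=\max\big(0,\ \frac1{k!}\sum_{j=0}^{R-k}\frac{(-1)^j}{j!}\widehat M_{k+j}\big)$. Set $G_k=0$ for $k>R$.
> 6. Output $F_k=G_k+|\{i\in H:C_i=k\}|$ for all $k\ge1$.

Call $h$ *good* if $|h_i-\lambda_i|\le\frac12\max(\lambda_i,\tau)$ for every $i$. A good $h$ satisfies

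$$\lambda_i>\tau\ \text{ and }\ \tfrac32\lambda_i\le3h_i\le\tfrac92\lambda_i\quad(i\in H),\qquad\qquad \lambda_i\le4\tau\quad(i\in L).\tag{3}$$

In particular, $|H|\le s/\tau$.

**Theorem 3.1.** *Suppose that, conditioned on any good $h$, the estimates in Step 4 agree with probability $1-o(1)$ with random variables satisfying*

$$\mathbf E\big[(\widehat M_k-M_k)^2\big]\le\gamma\,(1+M_k)\qquad(k\le R).\tag{4}$$

*Then the output of Algorithm 1 is within total variation distance $O(\sqrt\gamma)+o(1)$ of the target. Steps 1–3 need one round and $O(s^{2+2c}\ln^4 s/\xi^2)$ users locally, or $O(s^{1+c}\ln^3 s/\xi)$ samples pan-privately.*

**Proof:** No histogram query depends on an earlier answer, so one round suffices. Summing their costs gives the stated bounds, since $\sum_j j^{-2}=O(1)$ and $\sum_{j\le25s}j^{-1}=O(\ln s)$.

By Lemma 2.1 and a union bound, $h$ is good with probability $1-o(1)$. Condition on a good $h$. The target counts on $H$ and on $L$ are independent. So are the two parts of our output, because they use separate samples. The theorem then follows from the next two lemmas, which are proved in Sections 3.1 and 3.2.

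**Lemma 3.2.** *The law of $(C_i)_{i\in H}$ is within $o(1)$ of the law of $(X_i)_{i\in H}$.*

**Lemma 3.3.** *The law of $(G_k)_{k\ge1}$ is within $O(\sqrt\gamma)+o(1)$ of the law of the fingerprint of $(X_i)_{i\in L}$.* ∎

### 3.1 Simulating the Heavy Elements

**Proof of Lemma 3.2:** Suppose that each of the $K_i$ copies were kept independently with probability exactly $\lambda_i/(3h_i)$. By Poisson thinning, the counts would have the target law. We couple the algorithm to this process.

Let $J_i=\min(25s,\lfloor100\lambda_i\ln s/\tau\rfloor)$. Since $\tau<\lambda_i\le s$, we have $J_i+1\ge\max(25\lambda_i,100\ln s)$. Recall that $\Pr[\mathrm{Poi}(b)\ge t]\le2^{-t}$ for $t\ge2eb$. By (3) and a union bound, with probability $1-o(1)$ we have $K_i\le J_i$ for all $i\in H$.

Draw the keep decisions in advance for all $i\in H$ and $j\le J_i$. They are independent, because the variables $h_i^{(j)}$ are independent across both indices.

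For such a pair we have $\theta_j\le\lambda_i$. Put $y=h_i^{(j)}/(3h_i)$, so that $\mathbf E[y]=\lambda_i/(3h_i)\in[0,1]$. Lemma 2.1 and (3) give $\Pr[y\notin[0,1]]\le6s^{-10}$, and (2) gives $\mathbf{Var}[y]\le1$. By Cauchy–Schwarz, clipping changes the mean of $y$ by at most

$$\mathbf E\big[\,|y-\mathbf E y|\cdot\mathbf 1_{y\notin[0,1]}\big]\le3s^{-5}.$$

There are at most $25s^2/\tau$ pairs. Hence all decisions can be coupled to the exact ones with total error $o(1)$. ∎

### 3.2 Simulating the Light Elements

**Proof of Lemma 3.3:** By (3), the sequence $M_k$ is nonincreasing, and $M_{R+1}\le s(4\tau)^R=o(1)$. The probability that some $i\in L$ has $X_i>R$ is at most $M_{R+1}$.

Apply Theorem 2.2 with $\pi_{ik}=e^{-\lambda_i}\lambda_i^k/k!\le4\tau$. The first $R$ entries of the light fingerprint are within $O(\tau)$ of independent $\mathrm{Poi}(\mu_k)$ variables, where $\mu_k=\sum_{i\in L}\pi_{ik}$.

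The formula in Step 5 comes from the Taylor expansion of $e^{-\lambda_i}$, and its total remainder is at most $M_{R+1}$. At a cost of $o(1)$ we may assume that the estimates satisfy (4). Since $M_k\le e\,k!\,\mu_k$, we obtain

$$\mathbf E|\widehat\mu_k-\mu_k|\le e\sqrt{\gamma(1+M_k)}+M_{R+1}\le O(\sqrt\gamma)\max(1,\sqrt{\mu_k})+o(1).$$

The distance between $\mathrm{Poi}(a)$ and $\mathrm{Poi}(b)$ is at most $|a-b|$ by coupling. It is also at most $|\sqrt a-\sqrt b|$, because their Hellinger affinity is $e^{-(\sqrt a-\sqrt b)^2/2}$. It is therefore at most $|a-b|/\max(1,\sqrt b)$. Apply this with $a=\widehat\mu_k$ and $b=\mu_k$, sum over $k\le R$, and take expectations. ∎

## 4 Estimating the Power Sums

We now implement Step 4 and complete the proof of Theorem 1.1. Condition throughout on a good $h$. Privacy and the running time follow from the description of $\mathrm{Query}$, so only accuracy and sample size remain.

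### 4.1 Two Rounds and Pan-Privacy

In the first round, obtain histograms $g^{(1)},\dots,g^{(R-1)}$ with a common parameter $m$. For $k\le R$, define

$$w_k(i)=\mathbf 1_{i\in L}\prod_{j<k}g_i^{(j)}.$$

In the second round, clip these weights to $[-1,1]$ and let $\widehat M_k=\mathrm{Query}(w_k,m)$.

**Lemma 4.1.** *Fix $\gamma\in(0,1)$. If $\sigma^2\le\gamma s^{-1/4}$ and $\beta\sigma^2s\le\gamma$, then the hypothesis of Theorem 3.1 holds with $O(\gamma)+o(1)$ in place of $\gamma$.*

**Proof:** By Lemma 2.1 with $\theta=1$, no weight is clipped, except with probability $o(1)$. We analyze the estimator with unclipped weights. It is unbiased, since $\mathbf E[w_k(i)]=\lambda_i^{k-1}$ for $i\in L$.

For $k=1$ the variance is $\beta M_1+\sigma^2=o(1)(1+M_1)$.

For $k\ge2$, the weights are independent across $i$. The law of total variance and (2) give

$$\begin{aligned}\mathbf{Var}[\widehat M_k]&\le\sum_{i\in L}(\lambda_i^2+\beta\lambda_i)\,\mathbf E[w_k(i)^2]+\sigma^2\\&=O\big(M_{2k}+\beta M_{2k-1}+\beta\sigma^{2k-2}s+\sigma^{2k-2}M_2\big)+\sigma^2.\end{aligned}$$

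The first two terms sum to at most $(4\tau+\beta)M_k$, and the third is at most $\gamma$. For the fourth, Hölder's inequality gives

$$M_2\le M_1^{\frac{k-2}{k-1}}M_k^{\frac1{k-1}}\le s^{\frac{k-2}{k-1}}(1+M_k).$$

Therefore

$$\sigma^{2k-2}M_2\le\gamma\,s^{\frac{k-2}{k-1}-\frac{k-1}{4}}(1+M_k)=\gamma\,s^{-\frac{(k-3)^2}{4(k-1)}}(1+M_k)\le\gamma(1+M_k).\qquad∎$$

**Proof of Theorem 1.1(a) and (c):** Take $c=1/10$, and take $\gamma$ small in terms of $\eta$.

In the local model, let $m=\lceil16s^{9/4}/(\gamma\xi^2)\rceil$. Then $\sigma^2\le\gamma s^{-1/4}$ and $\beta s\le1$, so Lemma 4.1 applies. Steps 1–3 use $O(s^{2.2}\ln^4 s/\xi^2)$ users, which is of lower order.

In the pan-private model, (1) shows that both conditions hold once

$$m\ge\max\left(\frac{4s^{9/8}}{\sqrt\gamma\,\xi},\ \Big(\frac{16s^4}{\gamma\xi^2}\Big)^{1/3}\right).$$

Steps 1–3 use $O(s^{1.1}\ln^3 s/\xi)$ samples, again of lower order. Theorem 3.1 completes both cases. ∎

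### 4.2 One Round

**Proof of Theorem 1.1(b):** Take $c=\min(c'/2,1/10)$ and $m=\lceil16s^{3+2c}/\xi^2\rceil$. Then $\beta s\le\sigma^2\le s^{-1-2c}$. Obtain $R$ histograms $g^{(j)}$ with parameter $m$, and set

$$\widehat M_1=s-\sum_{i\in H}g_i^{(1)},\qquad \widehat M_k=\sum_{i\in L}\prod_{j\le k}g_i^{(j)}\quad(k\ge2).$$

These estimates are unbiased. The first has variance at most $\beta s+\sigma^2s/\tau=o(1)$. By (2), each of the others has variance

$$O(M_{2k}+n\sigma^{2k})=O(\tau M_k+s^{-3c}).$$

Thus (4) holds with $\gamma=o(1)$. No query depends on an earlier answer. ∎

## 5 A Lower Bound for Interactive Protocols

This section proves Theorem 1.2(a). We first show that power sums are hard to estimate, and then derive a hard property.

**Theorem 5.1.** *Fix an integer $k\ge3$, and let $\Psi(p)=n^{k-1}\sum_ip(i)^k$. There are constants $1<\rho_0<\rho_1$ such that the following holds for large $n$. Every sequentially interactive $\xi$-locally private protocol that distinguishes $\Psi(p)\le\rho_0$ from $\Psi(p)\ge\rho_1$ with probability $2/3$ has*

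$$N=\Omega\left(\frac{n^{2-1/(k-1)}}{\xi^2\ln^3 n}\right)$$

*users. This holds even under the promise $\max_ip(i)\le1.1/n$.*

**Proof:** For $z\in\mathbb R^n$ with average $\bar z$, put $p_z(i)=(1+z_i-\bar z)/n$. When $\|z\|_\infty\le1/20$, this is a distribution satisfying the promise.

A *$(T,\alpha)$-query algorithm* adaptively chooses $a_1,\dots,a_T\in[-\alpha,\alpha]^n$. It receives $\langle a_t,z\rangle+\omega_t$, where the $\omega_t$ are independent standard Gaussians. We use two lemmas about this model, proved in Sections 5.1 and 5.2.

**Lemma 5.2.** *Suppose $N\xi^2\le n^2$. Let $T=400N$ and $\alpha=50\xi\sqrt{\ln n}/n$. There is a $(T,\alpha)$-query algorithm whose output, whenever $\|z\|_\infty\le1/20$, is within total variation distance $0.01+o(1)$ of the output of the protocol on $p_z$.*

**Lemma 5.3.** *Let $0<\kappa\le1$ and $v:=T\alpha^2\le1$. Let $f(\zeta)$ be the acceptance probability of a $(T,\alpha)$-query algorithm when $z\sim\mathcal N(\zeta,\kappa^2I)$. Then, for every $\zeta\in\mathbb R^n$,*

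$$\sum_{i=1}^n\big|\partial_i^kf(\zeta)\big|\le C_k\,\frac{\ln n}{\kappa}\sqrt{n\,v^{k-1}}.$$

For the parameters of Lemma 5.2, $v=10^6N\xi^2\ln n/n^2$. If $v>1$, the theorem already holds. So assume $v\le1$, and set $\kappa=1/\ln n$.

*The two priors.* Let $\nu_0$ be the uniform density on $[-1/40,1/40]$, whose value is $20$. Choose a smooth function $K\ge0$, not identically zero and supported inside this interval, with $K\le10$ and $|K^{(k)}|\le10$. For $u\in[0,1]$, define

$$\nu_u=\nu_0+u(-1)^kK^{(k)}.$$

Each $\nu_u$ is a density, and $\nu_u\ge K$. Integration by parts shows that $\nu_0$ and $\nu_1$ have equal moments of order less than $k$. The $k$-th moment of $\nu_1$ is larger by $k!\int K>0$.

Under hypothesis $b\in\{0,1\}$, draw $\zeta\sim\nu_b^{\otimes n}$ and then $z\sim\mathcal N(\zeta,\kappa^2I)$. In probability, $\|z-\zeta\|_\infty\to0$ and $\bar z\to0$. Hence $\|z\|_\infty\le1/20$ with probability $1-o(1)$, and $\Psi(p_z)$ converges in probability to $\bar\rho_b:=\int(1+t)^k\nu_b(t)\,dt$.

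We have $1\le\bar\rho_0<\bar\rho_1$. Choose $\bar\rho_0<\rho_0<\rho_1<\bar\rho_1$. For large $n$, the algorithm of Lemma 5.2 then satisfies

$$\big|\mathbf E_{\nu_1^{\otimes n}}[f]-\mathbf E_{\nu_0^{\otimes n}}[f]\big|\ge0.3.\tag{5}$$

*Interpolation.* The function $f$ is smooth, being the Gaussian convolution of a bounded function. Differentiate in $u$ and integrate by parts $k$ times:

$$\frac d{du}\mathbf E_{\nu_u^{\otimes n}}[f]=\sum_i\int\partial_i^kf(\zeta)\,K(\zeta_i)\prod_{j\ne i}\nu_u(\zeta_j)\,d\zeta.$$

Since $0\le K\le\nu_u$, the absolute value is at most $\mathbf E_{\nu_u^{\otimes n}}\big[\sum_i|\partial_i^kf|\big]$. Lemma 5.3 and (5) now give $v^{k-1}=\Omega(1/(n\ln^4 n))$. Substituting for $v$ and using $1+4/(k-1)\le3$ proves the theorem. ∎

**Proof of Theorem 1.2(a):** Take $k=3$, $\mathcal P=\{p:\Psi(p)\le\rho_0\}$, and $\epsilon=(\rho_1-\rho_0)/4$.

Suppose $p$ satisfies the promise and $\Psi(p)\ge\rho_1$. Then $\|\nabla\Psi(p)\|_\infty\le3(1.1)^2<4$. By convexity, every $q\in\mathcal P$ satisfies $\rho_1-\rho_0\le\Psi(p)-\Psi(q)\le4\|p-q\|_1$. So $p$ is $\epsilon$-far from $\mathcal P$. Theorem 5.1 therefore shows that a private tester needs $\Omega(n^{3/2}/(\xi^2\ln^3 n))$ users.

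For the non-private tester, consider the two cases.

- **Completeness case:** If $p\in\mathcal P$, then $\Psi(p)\le\rho_0$.
- **Soundness case:** If $p$ is $\epsilon$-far, mix it with the uniform distribution, giving the latter weight $\epsilon/4$. The mixture is still outside $\mathcal P$. Convexity gives $\rho_0<(1-\epsilon/4)\Psi(p)+\epsilon/4$, so $\Psi(p)>\rho_0+\epsilon(\rho_0-1)/4$.

It thus suffices to estimate $\sum_ip(i)^3$ to a small constant relative error. Counting triple collisions does this with probability $0.9$ from $O(n^{2/3})$ samples, for every $p$ on $[n]$ [4]. Choosing $n=\Theta(s^{3/2})$ finishes the proof. ∎

### 5.1 From Private Messages to Gaussian Queries

**Proof of Lemma 5.2:** Let $W$ be the next randomizer. Let $r_y(i)\in[e^{-\xi},e^\xi]$ be the density of $W(\cdot\mid i)$ with respect to $W(\cdot\mid1)$ at $y$. Draw $y\sim W(\cdot\mid1)$ and accept it with probability $\langle r_y,p_z\rangle/4$.

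Each trial succeeds with probability $1/4$, and an accepted $y$ has the law of the user's message. By Markov's inequality, $T=400N$ trials complete the protocol with probability at least $0.99$.

We implement a trial with one query. Let $\bar r_y$ be the average of $r_y$. The acceptance probability is $q+\mu$, where

$$q=\frac{\bar r_y}4\in[0.09,0.68],\qquad \mu=\frac{\langle r_y-\bar r_y\mathbf 1,z\rangle}{4n}.$$

The value $q$ is known. Since $|r_y(i)-\bar r_y|\le3\xi$, we have $|\mu|\le0.04\,\xi$.

Put $D=50\sqrt{\ln n}$ and query $a=D(r_y-\bar r_y\mathbf 1)/(4n)\in[-\alpha,\alpha]^n$. Dividing the answer by $D$ gives $\mu+\omega/D$. Clip this value to $[-0.08,0.08]$, add $q$, and accept with the resulting probability.

Let $\psi(\mu)$ be the mean of the clipped value. Then $\psi(0)=0$. For $|x|\le0.04$,

$$0\le1-\psi'(x)=\Pr\big[|x+\omega/D|>0.08\big]\le2n^{-2}.$$

Hence $|\psi(\mu)-\mu|\le\xi n^{-2}$. Both acceptance probabilities lie in $[0.01,0.76]$, so the two acceptance bits have Kullback–Leibler divergence $O(\xi^2n^{-4})$. By the chain rule, the divergence over all trials is $O(N\xi^2n^{-4})=o(1)$. Pinsker's inequality completes the proof. ∎

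### 5.2 Bounding the Derivatives

**Proof of Lemma 5.3:** We express the derivatives through the posterior mean of $z$, and then bound a stochastic integral.

*The posterior.* Fix $\zeta$ and draw $z\sim\mathcal N(\zeta,\kappa^2I)$. Let $\mathcal F_t$ be generated by the algorithm's coins and the first $t$ answers. Put $A_t=\sum_{j\le t}a_ja_j^\top$. Each query is determined by the coins and earlier answers, so given $\mathcal F_t$ the vector $z$ is Gaussian with covariance $\Sigma_t=(\kappa^{-2}I+A_t)^{-1}$. Define

$$U_t=\kappa^{-2}\big(\mathbf E[z\mid\mathcal F_t]-\zeta\big),\qquad V_t=\kappa^{-2}I-\kappa^{-4}\Sigma_t=A_t(I+\kappa^2A_t)^{-1}.$$

The last expression shows that, on every execution,

$$V_T\preceq\kappa^{-2}I,\qquad (V_T)_{ii}\le(A_T)_{ii}\le v.\tag{6}$$

The formulas for Gaussian conditioning give

$$U_t-U_{t-1}=d_t\chi_t,\qquad V_t-V_{t-1}=d_td_t^\top,\qquad d_t=\frac{\kappa^{-2}\Sigma_{t-1}a_t}{\sqrt{1+a_t^\top\Sigma_{t-1}a_t}}.$$

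Here $\chi_t$ is the $t$-th answer, centered and normalized given $\mathcal F_{t-1}$. The $\chi_t$ are independent standard Gaussians, and $d_t$ is a function of the coins and $\chi_1,\dots,\chi_{t-1}$. Also $\|d_t\|_2^2\le n\alpha^2$, because $\Sigma_{t-1}\preceq\kappa^2I$.

Realize $\chi_t=B_t-B_{t-1}$ for a Brownian motion $B$. For real $t\in(0,T]$, set $d_t=d_{\lceil t\rceil}$. Extend $U_t=\int_0^td_r\,dB_r$ and $V_t=\int_0^td_rd_r^\top dr$.

*A formula for the derivatives.* Moving $\zeta_i$ by $\theta$ multiplies the density of $z$ by $\exp\big(\theta(z_i-\zeta_i)/\kappa^2-\theta^2/(2\kappa^2)\big)$. The conditional expectation of this factor given $\mathcal F_T$ is

$$\exp\big(\theta U_{T,i}-\theta^2(V_T)_{ii}/2\big).\tag{7}$$

This quantity has mean one, so (6) implies $\mathbf E[e^{\theta U_{T,i}}]\le e^{\theta^2v/2}$.

Define the Hermite polynomials $Q_j$ by $e^{\theta x-\theta^2u/2}=\sum_j\theta^jQ_j(x,u)/j!$. Multiply (7) by the indicator of acceptance, take expectations, and differentiate at $\theta=0$. The sub-Gaussian bound justifies the differentiation, and we obtain

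$$\partial_i^kf(\zeta)=\mathbf E\big[\mathbf 1_{\rm accept}\,Q_k(U_{T,i},(V_T)_{ii})\big].$$

Let $b_i\in\{\pm1\}$ be the sign of this number, and let $Z=\sum_ib_iQ_k(U_{T,i},(V_T)_{ii})$. Then $\sum_i|\partial_i^kf(\zeta)|\le\sqrt{\mathbf E[Z^2]}$.

Define a vector $Y_t$ by $Y_{t,i}=b_iQ_{k-1}(U_{t,i},(V_t)_{ii})$. We have $\partial_xQ_j=jQ_{j-1}$ and $\partial_uQ_j=-\frac12\partial_x^2Q_j$. All moments are finite because $d_t$ is bounded. By Itô's formula, $Y$ is a continuous martingale with $Y_0=0$, and $Z=k\int_0^T\langle Y_t,d_t\rangle\,dB_t$. Thus

$$\mathbf E[Z^2]=k^2\,\mathbf E\int_0^T\langle Y_t,d_t\rangle^2\,dt.\tag{8}$$

The polynomial $Q_{k-1}(x,u)$ is a linear combination of monomials $x^{k-1-2j}u^j$. The sub-Gaussian bound and (6) therefore give

$$\mathbf E\|Y_T\|_2^2=O_k(nv^{k-1}).\tag{9}$$

*Chaining.* For $t<T$, let $t_\ell$ be $t$ rounded down to a multiple of $2^{-\ell}T$. By continuity,

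$$Y_t=\sum_{\ell\ge1}(Y_{t_\ell}-Y_{t_{\ell-1}}).$$

Divide $[0,T)$ into $2^\ell$ equal intervals. On each interval $J$, the $\ell$-th summand is constant in $t$. It is either zero or the increment of $Y$ over the preceding interval. Moreover, (6) and $\|d_t\|_2^2\le n\alpha^2$ imply that, on every execution,

$$\int_Jd_td_t^\top dt\preceq\Lambda_\ell I,\qquad \Lambda_\ell:=\min(\kappa^{-2},\,2^{-\ell}nv).$$

Martingale increments are orthogonal, so

$$\mathbf E\int_0^T\langle Y_{t_\ell}-Y_{t_{\ell-1}},d_t\rangle^2dt\le\Lambda_\ell\,\mathbf E\|Y_T\|_2^2.$$

Since $v\le1$, we have $\sum_{\ell\ge1}\sqrt{\Lambda_\ell}\le\kappa^{-1}\log_2n+4$. Minkowski's inequality, (8), and (9) now give $\sqrt{\mathbf E[Z^2]}=O_k\big(\kappa^{-1}\ln n\,\sqrt{nv^{k-1}}\big)$. ∎

## 6 One-Round Protocols and Rényi Entropy

We prove the remaining lower bound, and then determine the cost of estimating Rényi entropy.

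### 6.1 The Cost of Using One Round

**Proof of Theorem 1.2(b):** Let $n=s^3$, $d=\lfloor s/(4\ln s)\rfloor$, and $\delta=5/s$. Let $u$ be uniform on $[n]$. For a set $S$ of size $d$, let $p_S$ be uniform on $S$, and let $q_S=(1-\delta)p_S+\delta u$. The task is to distinguish the family $\{p_S\}$ from the family $\{q_S\}$.

Without privacy, check whether some element appears exactly once among $s$ samples. Under $p_S$, the expected number of such elements is $s(1-1/d)^{s-1}=o(1)$. Under $q_S$, some sample comes from the component $u$ with probability at least $1-e^{-5}$. The first such sample equals no other sample with probability $1-o(1)$.

Now fix the public coins of a one-round protocol, and choose $S$ uniformly. Consider one user's randomizer $W$, with $r_y$ as in Section 5.1. It does not depend on $S$. The variance bound for sampling without replacement gives $\mathbf E_S\langle r_y,p_S-u\rangle^2\le9\xi^2/d$. Bounding the Kullback–Leibler divergence by the $\chi^2$-divergence,

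$$\mathbf E_S\,\mathrm{KL}(Wq_S\,\|\,Wp_S)\le\delta^2\,\mathbf E_S\int\frac{\langle r_y,p_S-u\rangle^2}{\langle r_y,p_S\rangle}\,W(dy\mid1)\le\frac{9e\,\delta^2\xi^2}{d}.$$

Given $S$ and the coins, the messages are independent. By the inequalities of Pinsker and Jensen, the distinguishing advantage, averaged over $S$ and the coins, is $O\big(\sqrt{N\delta^2\xi^2/d}\big)$. It must be at least $1/3$, so $N=\Omega(s^3/(\xi^2\ln s))$. ∎

### 6.2 Estimating Rényi Entropy

The Rényi entropy of order $k$ is $\frac1{1-k}\ln\sum_ip(i)^k$. Without privacy, estimating it for integer $k\ge2$ takes $\Theta(n^{1-1/k})$ samples [4].

**Theorem 6.1.** *Fix an integer $k\ge3$. For any fixed additive error, a two-round $\xi$-locally private protocol estimates the order-$k$ Rényi entropy of any distribution on $[n]$, with probability $2/3$, using $O(n^{2-1/(k-1)}/\xi^2)$ users. For sufficiently small fixed error, this is optimal among sequentially interactive protocols up to a factor $O(\log^3 n)$.*

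**Proof:** The lower bound follows from Theorem 5.1. For the upper bound we may assume that $n$ is large, by enlarging the domain.

Use $\mathrm{Query}$ with scale $s=1$. Choose the smallest $m$ for which $\sigma^2\le\gamma n^{-(2k-3)/(k-1)}$, where $\gamma$ is a small constant. Note that $\beta\le\sigma^2$. In the first round, let $w$ be the coordinatewise product of $k-1$ histograms. In the second, estimate $\sum_ip(i)^k$ by $\|w\|_\infty\cdot\mathrm{Query}(w/\|w\|_\infty,m)$.

Put $x=\|p\|_k\ge n^{-(k-1)/k}$. Since $k\ge3$, we have $\sigma/x\le n^{-\Omega(1)}$. The variable $\langle p,w\rangle$ has mean $x^k$, and its variance is at most

$$\sum_ip(i)^2\Big((p(i)^2+2\sigma^2)^{k-1}-p(i)^{2k-2}\Big)=O_k\big(\sigma^2x^{2k-2}+\sigma^{2k-2}\|p\|_2^2\big).$$

The first term is $o(x^{2k})$. Hölder's inequality gives $\|p\|_2^2\le x^{k/(k-1)}$. Also $\sigma^{2k-2}\le\gamma n^{-(2k-3)}\le\gamma x^{k(2k-3)/(k-1)}$. So the second term is at most $\gamma x^{2k}$.

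By Lemma 2.1 with $\theta=x$, we have $\|w\|_\infty\le(2x)^{k-1}$ with probability $1-o(1)$. Given such a $w$, the final estimate has mean $\langle p,w\rangle$ and variance at most $2\sigma^2(2x)^{2k-2}=o(x^{2k})$. Chebyshev's inequality gives relative error $O_k(\sqrt\gamma)+o(1)$ with probability at least $2/3$. Taking logarithms completes the proof. ∎

## 7 Proof of the Tail Bound

**Lemma 2.1.** *For every $\theta>0$, $\ \Pr\big[|h_i-\lambda_i|>\tfrac12\max(\lambda_i,\theta)\big]\le6e^{-\theta/(10\sigma)}$.*

**Proof:** Put $\theta'=\max(\lambda_i,\theta)$. Write $h_i=\beta X+E$, where $X\sim\mathrm{Poi}(\lambda_i/\beta)$ and $E$ is the scaled noise.

A Poisson variable with mean $\mu$ deviates from $\mu$ by at least $t$ with probability at most $2e^{-t^2/(2(\mu+t))}$. Since $\beta\le\sigma/4$,

$$\Pr\big[|\beta X-\lambda_i|>\theta'/4\big]\le2e^{-\theta'/(40\beta)}\le2e^{-\theta/(10\sigma)}.$$

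The variable $E$ is a sum of some number $r$ of independent, identically distributed Laplace variables, with total variance $\sigma^2$. Hence $\mathbf E[e^{\pm E/\sigma}]=(1-\frac1{2r})^{-r}\le2$. Markov's inequality gives $\Pr[|E|>\theta'/4]\le4e^{-\theta/(4\sigma)}$. Adding the two bounds proves the lemma. ∎
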